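# The Limits of Positive Reinforcement in Multi-Agent Selection When Groups Rank Institutions Differently

Claude

*Autonomous unpublished manuscript*

## Abstract

Puranik, Guldogan, Madhow and Pedarsani (2024) showed that institutions selecting from a common pool steer its minority share to their target with any fairness weight $\lambda>0$. Their theorem assumes identical score distributions and a ranking of the institutions shared by all applicants, and they asked what happens without the shared ranking. We answer this question for their Multi-agent Fair-Greedy policy under pure positive reinforcement, for a large pool with identical score distributions. Convergence to the target survives whenever the two groups draw their rankings from the same distribution. In contrast, for every $\varepsilon>0$ and every sufficiently small $\lambda$, we construct a market in which at most an $\varepsilon$ fraction of the minority departs from a shared ranking, yet the minority share converges to $O(\lambda/\varepsilon)$ from every initial state. For unrestricted preferences, we find the worst-case limit exactly. For preference distributions within total variation distance $\varepsilon$ and scores with a log-concave tail, we find the worst-case limiting odds up to a factor $1-\varepsilon+\varepsilon^2\ge 3/4$. For such scores and $\lambda\le1$, the worst-case share is $\Theta(\lambda/(\lambda+\varepsilon))$, so the construction has the optimal order.

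## 1 Introduction

Admissions and hiring decisions affect who applies in later years. If admitting members of an under-represented group encourages others to apply, a modest preference today may produce a balanced pool tomorrow. Puranik et al. (2024) made this idea precise for several institutions that share one pool. Under their Multi-agent Fair-Greedy (MFG) policy, each institution maximizes the mean score of its class minus $\lambda(a-\alpha)^2$, where $a$ is the minority share of the class and $\alpha$ is a target. Their Theorem 2 states that, with identical score distributions, the pool converges to $\alpha$ for every $\lambda>0$. An arbitrarily slight bias is therefore enough.

That theorem assumes that all applicants rank the institutions in the same order. In practice, rankings depend on location, cost and field of study, which may be distributed differently across groups. The paper ends by asking whether its conclusions change qualitatively when this assumption is relaxed.

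We show that they do, but only when the two groups differ in their preferences. The reason is that the number of applicants admitted from a group depends only on the *lowest* cutoff that the group faces. A less selective institution that is popular with minority applicants may exceed its target even when the minority is scarce. It responds by favoring the majority. This can shrink the minority pool while the more selective institutions are favoring the minority.

**Contributions.** All results concern pure positive reinforcement, a large pool, and a common score density that is continuous, positive and bounded.

- We extend the convergence theorem to every distribution of rankings common to both groups (Proposition 1).
- We find the exact worst-case limit of the pool over all preferences. For a preference gap $\varepsilon$ and a log-concave score tail, we find its odds up to a factor $1-\varepsilon+\varepsilon^2$ (Theorem 1). For such scores and $\lambda\le 1$, the worst-case shortfall from the target is $\Theta(\varepsilon/(\lambda+\varepsilon))$ (Corollary 1).
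- When $\lambda/\varepsilon$ is small, we construct a market with gap at most $\varepsilon$ and $O(\log(\varepsilon/\lambda))$ institutions whose minority share converges to $O(\lambda/\varepsilon)$ from every initial state, including the target itself (Theorem 2). For small $\lambda$, we also obtain $K$ stable limits from $K$ institutions of equal size (Proposition 2).
- We show that a bonus computed from the aggregate admitted share brings the pool to its target in every market (Proposition 3).

## 2 Related Work

Liu et al. (2018) showed that a fairness constraint can have harmful delayed effects. Hashimoto et al. (2018) and Zhang et al. (2019) showed how repeated decisions can erode a group's participation. More recently, Pokharel et al. (2025) studied disparities between identical groups under meritocratic selection, and Jabbari and Wang (2026) studied the long-term price of fairness. Bentley et al. (2026) examined how competition between universities affects the quality of their classes. Our subject is the effect of applicants' preferences on the long-run composition of the pool.

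We use the cutoff description of large matching markets due to Azevedo and Leshno (2016). A score bonus that depends on an institution's own class composition is an adaptive priority mechanism in the sense of Çelebi and Flynn (2023), who also study stable matchings among institutions that use such rules. The existence and uniqueness of our one-round outcome are results of this known type. The comparison argument we use for them is standard for substitutes (see Berry et al., 2013). We include proofs because our preference distributions need not have full support.

Kojima (2012) showed that affirmative action can hurt minority students in a single matching, and Hafalir et al. (2013) proposed reserves to mitigate this. Dwork and Ilvento (2019) showed that fair components need not form a fair system. Our examples are dynamic relatives of these static observations, and they come with matching bounds on the damage.

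*Closest prior work.* The Fair-Greedy policy and positive reinforcement were introduced for one institution by Puranik et al. (2022), and extended to commonly ranked institutions by Puranik et al. (2024). We take the utility and the pool dynamics from these papers. We know of no earlier bound on the limit of these dynamics under heterogeneous preferences.

## 3 Modeling Multi-Agent Selection with Heterogeneous Preferences

Fix a target $\alpha\in(0,1)$, a weight $\lambda>0$ and a total capacity $C\in(0,1)$. We call group $0$ the minority and group $1$ the majority. The state $s\in(0,1)$ is the minority share of the pool.

**Assumption 1.** The pool is a continuum of unit mass. This is the large-pool regime analyzed by Puranik et al. (2024).

**Assumption 2.** In both groups, the score $X$ has the same density $f$, which is continuous, positive and bounded on $\mathbb R$.

Write $\bar F(x)=\Pr(X\ge x)$ and $M=\sup f$. Define the group-blind admission threshold $\tau$ by $\bar F(\tau)=C$. The next assumption holds for Gaussian scores and is used only where stated.

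**Assumption 3.** The tail $\bar F$ is log-concave.

A *market* consists of a number $K$ of institutions, capacities $c_k>0$ with $\sum_k c_k=C$, and two distributions $\mu_0,\mu_1$ over strict rankings of the institutions. An applicant from group $g$ draws her ranking from $\mu_g$, independently of her score, and prefers any institution to none. The *preference gap* is the total variation distance between $\mu_0$ and $\mu_1$. In the original model, both distributions are concentrated on $1\succ2\succ\dots\succ K$.

**The MFG policy.** Institution $k$ makes offers to minority applicants with scores at least $u_k$ and to majority applicants with scores at least $v_k$. We call $v_k-u_k$ its *bonus*. Each applicant accepts her best offer. Let $D_k^0(u)$ and $D_k^1(v)$ be the fractions of the two groups that enroll at $k$. The cutoffs *clear* the market, with class shares $a_k$, if

$$
sD_k^0(u)=c_ka_k,\qquad (1-s)D_k^1(v)=c_k(1-a_k)\qquad\text{for all }k. \tag{1}
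$$

The utility of an institution is the mean score of its class minus $\lambda(a_k-\alpha)^2$. Its first-order condition is

$$
v_k-u_k=2\lambda(\alpha-a_k). \tag{2}
$$

An *MFG outcome* is a solution of (1) and (2). Appendix A verifies that each institution then maximizes its utility over the applicants who would accept its offer. Under a common ranking, this is exactly the sequential MFG policy.

**Applicant pool evolution.** Let $\pi(s)=\sum_k c_ka_k/C$ be the minority share of all admitted applicants. Under pure positive reinforcement, the state evolves from $\theta_0\in(0,1)$ by

$$
\theta_{t+1}=\theta_t+\eta_t\big(\pi(\theta_t)-\theta_t\big),\qquad \eta_t\in(0,1],\quad \sum_t\eta_t=\infty .
$$

The state stays in $(0,1)$, so no clipping is needed.

Put $u_*=\min_k u_k$ and $v_*=\min_k v_k$. Any clearing cutoffs satisfy $C\pi=s\bar F(u_*)$ and $C(1-\pi)=(1-s)\bar F(v_*)$. Hence

$$
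\pi\le s\iff v_*\le\tau\le u_*,\qquad\qquad \pi\ge s\iff u_*\le\tau\le v_*. \tag{3}
$$

In particular, group-blind selection leaves the pool unchanged in every market.

**Lemma 1.** *Under Assumptions 1 and 2, every market has a unique MFG outcome at every state. The outcome is continuous in $s$, and $\pi$ is nondecreasing. The sequence $\theta_t$ is constant if $\pi(\theta_0)=\theta_0$. Otherwise it converges monotonically to the nearest fixed point of $\pi$ in the direction of $\pi(\theta_0)-\theta_0$.*

Disagreement among applicants is harmless when it is unrelated to group membership.

**Proposition 1.** *Under Assumptions 1 and 2, suppose that $\mu_0=\mu_1$. For every $\lambda>0$ and every initial state, the pool share and all class shares converge to $\alpha$.*

Both proofs are in Appendix A.

**The worst-case limit.** For $\varepsilon\in(0,1]$, let $\underline s(\lambda,\varepsilon)$ be the infimum of $\lim_t\theta_t$ over all initial states and all markets with preference gap at most $\varepsilon$. Write $\operatorname{odds}(a)=a/(1-a)$, and define

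$$
\psi(x)=\operatorname{odds}\Big(\max\Big\{0,\ \alpha-\frac{x-\tau}{2\lambda}\Big\}\Big),\qquad x\ge\tau .
$$

For $\gamma\in[0,2\lambda\alpha]$, set

$$
I(\gamma)=\frac1C\int_\tau^{\tau+\gamma}\psi(x)f(x)\,dx,\qquad T(\gamma)=\frac{\psi(\tau+\gamma)\,\bar F(\tau+\gamma)}{C}.
$$

The function $I$ increases strictly from zero, and $T$ decreases strictly to zero. There is therefore a unique $\gamma_\varepsilon\in(0,2\lambda\alpha]$ with $(1-\varepsilon)I(\gamma_\varepsilon)=\varepsilon T(\gamma_\varepsilon)$. Define

$$
W_\varepsilon=I(\gamma_\varepsilon)+T(\gamma_\varepsilon)=\mathbb E\big[\psi(\min\{X,\tau+\gamma_\varepsilon\})\mid X\ge\tau\big]. \tag{4}
$$

**Theorem 1.** *Under Assumptions 1 and 2, the following hold for all $\lambda>0$ and $\varepsilon\in(0,1]$.*

*(a) The worst-case limit satisfies $\operatorname{odds}(\underline s(\lambda,\varepsilon))\le W_\varepsilon$.*

*(b) For unrestricted preferences, this bound is exact:*

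$$
\operatorname{odds}(\underline s(\lambda,1))=W_1=\mathbb E[\psi(X)\mid X\ge\tau].
$$

*(c) If Assumption 3 also holds, then $\operatorname{odds}(\underline s(\lambda,\varepsilon))\ge(1-\varepsilon+\varepsilon^2)\,W_\varepsilon$.*

The proof is in Appendix B. Exchanging the groups and replacing $\alpha$ by $1-\alpha$ gives the corresponding bounds on the largest limit.

**Remark.** At a fixed point, no minority cutoff lies below $\tau$. An institution that enrolls a majority applicant with score $x$ therefore has a bonus of at most $x-\tau$. By (2), it enrolls at least $\psi(x)$ minority applicants per majority applicant. This gives the guarantee in (b). The guarantee is approached when the majority sorts itself finely by score while every admitted minority applicant receives her first choice.

**How slight can the bias be?** Theorem 1 shows that the fairness weight must be large compared with the preference gap.

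**Corollary 1.** *Under Assumptions 1–3, for $\lambda,\varepsilon\in(0,1]$,*

$$
\underline s(\lambda,\varepsilon)=\Theta\Big(\frac{\lambda}{\lambda+\varepsilon}\Big),\qquad \alpha-\underline s(\lambda,\varepsilon)=\Theta\Big(\frac{\varepsilon}{\lambda+\varepsilon}\Big),
$$

*with constants depending only on $f$, $C$ and $\alpha$. If $\lambda\to0$ and $\varepsilon C/(2\lambda f(\tau))\to\kappa\in(0,\infty)$, then $\underline s(\lambda,\varepsilon)$ converges to the unique root $\sigma\in(0,\alpha)$ of*

$$
\kappa\operatorname{odds}(\sigma)=\int_\sigma^\alpha\operatorname{odds}(a)\,da .
$$

## 4 Variations on the Preference Model

The markets behind Theorem 1(a) prevent a small minority from growing to its target. We now show that a pool can also collapse after it has reached the target. The proofs for this section are in Appendix C.

**Niche institutions.** The construction applies to a wider class of policies than MFG. For $b>0$, call clearing cutoffs *$b$-corrective* if, for every $k$,

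$$
v_k-u_k\le b,\qquad\text{and}\qquad a_k>\alpha\ \Longrightarrow\ v_k-u_k<0 .
$$

That is, bonuses are capped at $b$, and an institution above its target leans toward the majority. MFG outcomes are $2\lambda\alpha$-corrective. So are the outcomes obtained with weights in $(0,\lambda]$ that vary across institutions and rounds.

**Theorem 2.** *Let Assumptions 1 and 2 hold, let $\varepsilon\in(0,1]$, and put $\beta=\sqrt\alpha$.*

*(a) Suppose that $K\ge2$ and $\varepsilon C(1-\beta)^2\beta^{K-1}>2Mb$. There is a market with $K$ institutions in which the whole majority and at least a $1-\varepsilon$ fraction of the minority share one ranking, and in which all $b$-corrective cutoffs give $\pi<s$ at every state $s>\beta^{K-1}$.*

*(b) Suppose that*

$$
\delta:=\frac{4\beta M}{(1-\beta)^2\,C}\cdot\frac{\lambda}{\varepsilon}<1 .
$$

*There is such a market, with fewer than $2+2\log\delta/\log\alpha$ institutions, in which the MFG policy gives $\lim_t\theta_t\le\delta$ from every initial state.*

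Under Assumption 3, Corollary 1 shows that the order $\lambda/\varepsilon$ is optimal for $\lambda\le\varepsilon$.

**Remark.** The market has one large institution and a chain of small ones. Each small institution is the first choice of a few minority applicants, and these followings grow geometrically along the chain. An institution that is nearly filled by its following has low cutoffs and exceeds its target, so it pushes the pool down. As the pool shrinks, the next institution in the chain takes over this role. A pool that starts at $\alpha$ would stay there under group-blind selection, so here a slight fairness weight is much worse than none.

**Opposite rankings.** The MFG policy can also fail with institutions of equal size.

**Proposition 2.** *Under Assumptions 1 and 2, let $c_k=C/K$ for all $k$. Let the minority rank $1\succ\dots\succ K$ and the majority rank $K\succ\dots\succ1$. Suppose that $\xi:=2\lambda MK/C<\min\{\alpha,1-\alpha\}$. Then, for each $j=1,\dots,K$,*

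$$
\theta_0\in\Big[\frac{j-1+\xi}{K},\frac{j-\xi}{K}\Big]\quad\Longrightarrow\quad\theta_t\to\frac{j-1+\alpha}{K}.
$$

*At this limit, every institution other than $j$ enrolls only one group.*

For $K=2$ and $\alpha=1/2$, this market is symmetric between the groups, yet it has stable limits at $1/4$ and $3/4$.

### 4.1 Coordinating on the Aggregate Share

These failures arise because each institution reacts to its own class. Suppose instead that all institutions react to the aggregate admitted share:

$$
v_k-u_k=2\lambda(\alpha-\pi)\qquad\text{for all }k. \tag{5}
$$

**Proposition 3.** *Under Assumptions 1 and 2, every market has clearing cutoffs satisfying (5) at every state. Under any such cutoffs, $\theta_t\to\alpha$ for every $\lambda>0$ and every initial state.*

Rule (5) obeys the same bonus cap $2\lambda\alpha$ as MFG. It escapes Theorem 2 because it asks some institutions to keep favoring a group that they already over-represent. It guarantees the target for the pool, but not for each class.

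## 5 Numerical Illustration

We evaluate Theorem 1 at the parameters of the synthetic experiments of Puranik et al. (2024): Gaussian scores with unit variance, $C=0.35$, $\alpha=0.4$ and $\lambda=0.75$. The entries are rounded numerical evaluations of (4).

| $\gamma_\varepsilon$ | Preference gap $\varepsilon$ | Lower bound on $\underline s$ | Upper bound on $\underline s$ |
|---|---|---|---|
| 0.1 | 0.12 | 0.31 | 0.34 |
| 0.2 | 0.26 | 0.24 | 0.28 |
| 0.4 | 0.61 | 0.16 | 0.20 |
| 0.6 | 1 | 0.14 | 0.14 |

Three institutions of comparable size already produce much of this shortfall. Apply the construction of Appendix B with majority cutoffs $\tau+0.6$, $\tau+0.3$ and $\tau$. The capacities are about $0.129$, $0.084$ and $0.137$, and the class shares are $0$, $0.2$ and $0.4$. The pool has a fixed point near $0.20$, about half of the target.

## 6 Conclusion

The convergence of the MFG policy to its target extends to every market whose two groups have the same distribution of preferences. No positive preference gap can be tolerated uniformly in the fairness weight. For log-concave score tails and $\lambda\le1$, the ratio $\varepsilon/\lambda$ determines the worst case up to constants.

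For $0<\varepsilon<1$, we have not determined where the worst case lies within the factor in Theorem 1. We have also left aside finite pools, outside options, score-dependent rankings and role model reinforcement.

## References

- Azevedo, E. and Leshno, J. (2016). A supply and demand framework for two-sided matching markets. *Journal of Political Economy*, 124(5).
- Bentley, G., Sen, D. and Ziani, J. (2026). The impact of competition on outcomes of score-based college admissions. arXiv:2605.25990.
- Berry, S., Gandhi, A. and Haile, P. (2013). Connected substitutes and invertibility of demand. *Econometrica*, 81(5).
- Çelebi, O. and Flynn, J. (2023). Adaptive priority mechanisms. Working paper.
- Dwork, C. and Ilvento, C. (2019). Fairness under composition. *ITCS*.
- Hafalir, I., Yenmez, M. B. and Yildirim, M. (2013). Effective affirmative action in school choice. *Theoretical Economics*, 8(2).
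- Hashimoto, T., Srivastava, M., Namkoong, H. and Liang, P. (2018). Fairness without demographics in repeated loss minimization. *ICML*.
- Jabbari, S. and Wang, C. (2026). Price of fairness in short-term and long-term algorithmic selections. arXiv:2605.06227.
- Kojima, F. (2012). School choice: Impossibilities for affirmative action. *Games and Economic Behavior*, 75(2).
- Liu, L., Dean, S., Rolf, E., Simchowitz, M. and Hardt, M. (2018). Delayed impact of fair machine learning. *ICML*.
- Pokharel, G., Sen, D., Das, S. and Ziani, J. (2025). Fixed points and stochastic meritocracies: A long-term perspective. arXiv:2510.07478.
- Puranik, B., Guldogan, O., Madhow, U. and Pedarsani, R. (2024). Long-term fairness in sequential multi-agent selection with positive reinforcement. *IEEE Journal on Selected Areas in Information Theory*. arXiv:2407.07350.
- Puranik, B., Madhow, U. and Pedarsani, R. (2022). A dynamic decision-making framework promoting long-term fairness. *AIES*.
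- Zhang, X., Khalili, M., Tekin, C. and Liu, M. (2019). Group retention when using machine learning in sequential decision making. *NeurIPS*.

# Appendices

## A Properties of the MFG outcome

For a set $B$ of institutions, write $D_B^g=\sum_{k\in B}D_k^g$. We repeatedly use the following observation.

**(S)** If an applicant's best offer comes from $B$, it still comes from $B$ after she gains offers from $B$ and loses offers from outside $B$.

**Equations (1) and (2) give optimal actions.** Let $P_k$ be the set of applicants who have no offer from an institution they prefer to $k$. The class of $k$ consists of the members of $P_k$ who meet their group's cutoff. It therefore maximizes the integral of score minus cutoff over all subsets of $P_k$.

For a class of mass $c_k$, mean score $R$ and minority share $a$, this integral equals $c_k[R-v_k+(v_k-u_k)a]$. If $R_k$ is the mean score of the actual class, (2) gives $R\le R_k-2\lambda(\alpha-a_k)(a-a_k)$. Equivalently,

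$$
R-\lambda(a-\alpha)^2\le R_k-\lambda(a_k-\alpha)^2-\lambda(a-a_k)^2 .
$$

Thus $a_k$ is the unique optimal action. Under a common ranking, $P_k$ is the pool left by institutions $1,\dots,k-1$, so induction on $k$ recovers the sequential policy.

**Proof of Lemma 1.** We allow group masses $n_0,n_1>0$ with $n_0+n_1>C$ in place of $s$ and $1-s$.

*Existence.* For arbitrary cutoffs, define $a_k=\alpha+(u_k-v_k)/(2\lambda)$. Let $E(u,v)$ be the continuous vector of excess demands

$$
n_0D_k^0(u)-c_ka_k\qquad\text{and}\qquad n_1D_k^1(v)-c_k(1-a_k).
$$

Choose $L>0$ so large that

$$
\max\{n_0,n_1\}\,\bar F(L)<\min\{\alpha,1-\alpha\}\min_kc_k,\qquad (n_0+n_1)\,\bar F(2\lambda-L)>C .
$$

By Brouwer's theorem, the map that adds $E(u,v)$ to $(u,v)$ and clips the result to $[-L,L]^{2K}$ has a fixed point. There, excess demand is nonnegative in coordinates equal to $L$, zero in interior coordinates, and nonpositive in coordinates equal to $-L$.

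If $u_k=L$, then $a_k\ge\alpha$, and the corresponding excess demand is negative. This is impossible, and $v_k=L$ is excluded in the same way. All excess demands are therefore nonpositive. It follows that total demand is at most $C$, that $a_k\in[0,1]$, and that $|u_k-v_k|\le2\lambda$.

If some coordinate equals $-L$, both cutoffs of that institution are at most $2\lambda-L$. Total demand then exceeds $C$, a contradiction. All coordinates are thus interior, and $E=0$.

*Comparison.* Let $(u,v,a)$ and $(u',v',a')$ be outcomes for masses with $n_0\ge n_0'$ and $n_1\ge n_1'$. We claim that $u\ge u'$ and $v\ge v'$. Put $B_0=\{k:u_k<u'_k\}$ and $B_1=\{k:v_k<v'_k\}$. By (S),

$$
n_0D^0_{B_0}(u)\ge n_0'D^0_{B_0}(u'),\qquad n_1D^1_{B_1}(v)\ge n_1'D^1_{B_1}(v'). \tag{6}
$$

Adding these inequalities and using (1) gives

$$
\sum_{k\in B_0}c_k(a_k-a_k')+\sum_{k\in B_1}c_k(a_k'-a_k)\ge0 .
$$

The terms from $B_0\cap B_1$ cancel, and (2) makes every other term strictly negative. Hence $B_0=B_1=:B$, and both inequalities in (6) are equalities.

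Suppose that $B$ is nonempty. Some group, say group $0$, has positive enrollment in $B$ in the primed outcome. Among the $k\in B$ with $a_k'>0$, choose one with the smallest $u'_k$. Since $a_k'>0$, some ranking of positive $\mu_0$-probability places $k$ above every other $j$ with $u'_j\le u'_k$.

Consider the applicants with this ranking and a score in $[u_k,u_k')$. They have positive mass. Under $u$, they have an offer from $k$. Any offer they have from $j\notin B$ satisfies $u'_j\le u_j<u'_k$, so it is worse than $k$. They therefore enroll in $B$. Under $u'$, almost none of them enrolls in $B$, by the choice of $k$. The first inequality in (6) is then strict, a contradiction. This proves the claim.

*Uniqueness and continuity.* Taking equal masses in the claim gives uniqueness. One value of $L$ works for all $s\in(0,1)$, and the equations are continuous. Compactness and uniqueness therefore give continuity in $s$.

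*Monotonicity.* Let $s<s'$. Changing the masses from $(s,1-s)$ to $(s',1-s)$ weakly raises $v_*$, so majority enrollment does not rise. Changing them next to $(s',1-s')$ weakly lowers $u_*$, so minority enrollment does not fall. Total enrollment is always $C$, and hence $\pi(s')\ge\pi(s)$.

*Convergence.* If $s<\alpha\min_kc_k$, every $a_k$ is below $\alpha$. Then (2) gives $u_*<v_*$, and (3) gives $\pi(s)>s$. Similarly, $\pi(s)<s$ near $1$.

Suppose that $\pi(\theta_0)>\theta_0$. By continuity, there is a smallest fixed point $s^+>\theta_0$. For $\theta_t\in[\theta_0,s^+]$,

$$
\theta_t\le\theta_{t+1}\le\pi(\theta_t)\le\pi(s^+)=s^+ .
$$

The sequence thus converges. Its limit is a fixed point because $\sum_t\eta_t=\infty$, so it equals $s^+$. The case $\pi(\theta_0)<\theta_0$ is symmetric. ∎

**Proof of Proposition 1.** Let $s<\alpha$ and $B=\{k:v_k\le u_k\}$. Since $\mu_0=\mu_1$, (S) gives $D_B^0(u)\le D_B^1(v)$. If $B$ is nonempty, the minority therefore holds at most a fraction $s$ of its seats. However, (2) gives $a_k\ge\alpha>s$ throughout $B$. So $B$ is empty.

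It follows that every $a_k<\alpha$ and that $u_*<v_*$, which gives $\pi(s)>s$. For $s>\alpha$, these inequalities are reversed. By continuity, all class shares equal $\alpha$ at $s=\alpha$, and this is the only fixed point. Lemma 1 completes the proof. ∎

## B Proof details for the worst-case limit

By Lemma 1, the possible limits in a market are exactly the fixed points of $\pi$.

**Proof of Theorem 1(a).** Take $\gamma\in(0,2\lambda\alpha]$ and a partition $\tau=x_K<\dots<x_1=\tau+\gamma$. Put $x_0=\infty$, and define

$$
m_k=\bar F(x_k)-\bar F(x_{k-1}),\qquad w_k=\frac{\psi(x_k)m_k}{C},\qquad w=\sum_kw_k,\qquad s=\frac{w}{1+w}.
$$

Give institution $k$ the capacity $c_k=(1-s)m_k(1+\psi(x_k))$. These capacities sum to $(1-s)C(1+w)=C$.

The majority uses the ranking $1\succ\dots\succ K$. For each $k$, a fraction $w_k/w$ of the minority uses this ranking with $k$ moved to the top. The preference gap is $1-w_1/w$.

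At state $s$, set $u_k=\tau$ and $v_k=x_k$. Institution $k$ enrolls the majority applicants with scores in $[x_k,x_{k-1})$, whose mass is $(1-s)m_k$. Every admitted minority applicant receives her first choice, so the minority mass at $k$ is

$$
sC\,w_k/w=(1-s)\psi(x_k)m_k .
$$

Thus (1) holds with $\operatorname{odds}(a_k)=\psi(x_k)$. This means that $a_k=\alpha-(x_k-\tau)/(2\lambda)$, which is (2). Since $u_*=v_*=\tau$, the state $s$ is a fixed point, and its odds are $w$.

Now fix $\gamma<\gamma_\varepsilon$ and let the mesh of the partition tend to zero. We have $w_1=T(\gamma)$ and $\sum_{k\ge2}w_k\to I(\gamma)$. The preference gap tends to $I(\gamma)/(I(\gamma)+T(\gamma))$, which is less than $\varepsilon$. Hence $\operatorname{odds}(\underline s(\lambda,\varepsilon))\le I(\gamma)+T(\gamma)$. Letting $\gamma\uparrow\gamma_\varepsilon$ proves (a). ∎

**Proof of Theorem 1(b).** Consider any market and any state with $\pi(s)\le s$. By (3), every $u_k\ge\tau$, and every majority applicant with score at least $\tau$ is admitted.

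Assign the *charge* $\operatorname{odds}(a_k)$ to each majority applicant who enrolls at $k$. Institutions with $a_k=1$ enroll a null set of majority applicants, which we ignore. By (1), the total charge at any institution is at most its minority enrollment.

If a majority applicant with score $x\ge\tau$ enrolls at $k$, then $v_k-u_k\le x-\tau$. By (2), her charge is at least $\psi(x)$. Summing over all institutions gives

$$
sC\ \ge\ C\pi(s)\ \ge\ (1-s)\int_\tau^\infty\psi(x)f(x)\,dx\ =\ (1-s)\,C\,W_1 .
$$

The last equality holds because $\gamma_1=2\lambda\alpha$ and $\psi$ vanishes beyond $\tau+2\lambda\alpha$. Thus $\operatorname{odds}(s)\ge W_1$, and (a) supplies the matching bound. ∎

**Proof of Theorem 1(c).** Keep the state and the charges from part (b), and suppose that the preference gap is at most $\varepsilon$. We can then write $\mu_g=(1-\varepsilon)\nu+\varepsilon\nu_g$ for probability distributions $\nu,\nu_0,\nu_1$. Put

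$$
\gamma=\gamma_\varepsilon,\qquad\rho=\frac{\bar F(\tau+\gamma)}{C},\qquad B=\{k:\ \bar F(v_k)\ge\rho\,\bar F(u_k)\}.
$$

The set $B$ has three properties.

1. *Every majority applicant with a score in $[\tau,\tau+\gamma)$ enrolls in $B$.* She is admitted somewhere. For $k\notin B$, we have $\bar F(v_k)<\rho\bar F(u_k)\le\rho C$, so $v_k>\tau+\gamma$.

2. *Every charge in $B$ is at least $\psi(\tau+\gamma)$.* Since $u_k\ge\tau$, log-concavity gives $\bar F(u_k+\gamma)\le\rho\bar F(u_k)$. For $k\in B$, this implies $v_k\le u_k+\gamma$. By (2), $a_k\ge\alpha-\gamma/(2\lambda)$.

3. *If a minority applicant with tail quantile $y=\bar F(x)$ enrolls in $B$, so does a majority applicant with the same ranking and tail quantile $\rho y$.* For $k\in B$, the inequality $y\le\bar F(u_k)$ implies $\rho y\le\bar F(v_k)$. For $k\notin B$, the inequality $\rho y\le\bar F(v_k)$ implies $y\le\bar F(u_k)$. Now apply (S).

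Let $Cz$ be the probability that a minority applicant with a ranking drawn from $\nu$ enrolls in $B$. Admitted minority applicants have $y\le C$. Hence $z\in[0,1]$, and the minority enrollment in $B$ is at most

$$
sC\,[\varepsilon+(1-\varepsilon)z].
$$

We next bound the total charge in $B$ from below. By property 1 and the bound on charges in part (b), majority applicants with scores in $[\tau,\tau+\gamma)$ contribute at least $(1-s)C\,I(\gamma)$.

Tail quantiles are uniformly distributed. Property 3 therefore supplies a further majority mass of at least $(1-s)(1-\varepsilon)\rho Cz$ in $B$. These applicants have tail quantiles at most $\rho C$, and hence scores at least $\tau+\gamma$, so none is counted twice. By property 2, they contribute at least $(1-s)C(1-\varepsilon)z\,T(\gamma)$.

Comparing the enrollment with the total charge gives

$$
\operatorname{odds}(s)\,[\varepsilon+(1-\varepsilon)z]\ \ge\ I(\gamma)+(1-\varepsilon)z\,T(\gamma).
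$$

By the choice of $\gamma$, we have $I(\gamma)=\varepsilon W_\varepsilon$ and $T(\gamma)=(1-\varepsilon)W_\varepsilon$. Thus

$$
\frac{\operatorname{odds}(s)}{W_\varepsilon}\ \ge\ \frac{\varepsilon+(1-\varepsilon)^2z}{\varepsilon+(1-\varepsilon)z}\ \ge\ 1-\varepsilon+\varepsilon^2 ,
$$

because the middle expression is nonincreasing in $z\in[0,1]$. ∎

**Proof of Corollary 1.** Write $\gamma_\varepsilon=2\lambda(\alpha-a)$ with $a\in[0,\alpha)$. A change of variables gives

$$
I(\gamma_\varepsilon)=\frac{2\lambda}{C}\int_a^\alpha\operatorname{odds}(y)\,f\big(\tau+2\lambda(\alpha-y)\big)\,dy,\qquad T(\gamma_\varepsilon)=\operatorname{odds}(a)\,\frac{\bar F(\tau+\gamma_\varepsilon)}{C}. \tag{7}
$$

Let $\asymp$ denote equality up to positive constant factors depending on $f$, $C$ and $\alpha$. Both $f$ and $\bar F$ lie between positive constants on $[\tau,\tau+2\alpha]$. Also,

$$
\tfrac{\alpha}{2}(\alpha-a)\le\int_a^\alpha\operatorname{odds}(y)\,dy\le\operatorname{odds}(\alpha)(\alpha-a).
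$$

For $\lambda\le1$, it follows that $I(\gamma_\varepsilon)\asymp\lambda(\alpha-a)$ and $T(\gamma_\varepsilon)\asymp a$. The equation defining $\gamma_\varepsilon$ becomes $(1-\varepsilon)\lambda(\alpha-a)\asymp\varepsilon a$. Add $\varepsilon(\alpha-a)$ to both sides, and use $\varepsilon+(1-\varepsilon)\lambda\asymp\lambda+\varepsilon$. This gives

$$
\alpha-a\asymp\frac{\varepsilon}{\lambda+\varepsilon},\qquad W_\varepsilon=\frac{I(\gamma_\varepsilon)}{\varepsilon}\asymp\frac{\lambda}{\lambda+\varepsilon}.
$$

Let $d=\operatorname{odds}(\alpha)-\operatorname{odds}(a)$. By (4), the difference $\operatorname{odds}(\alpha)-W_\varepsilon$ lies between $d\,\bar F(\tau+\gamma_\varepsilon)/C$ and $d$. It is therefore of order $\varepsilon/(\lambda+\varepsilon)$. By Theorem 1,

$$
\tfrac34W_\varepsilon\le\operatorname{odds}(\underline s)\le W_\varepsilon,\qquad W_\varepsilon-\operatorname{odds}(\underline s)\le\varepsilon\operatorname{odds}(\alpha)=O\Big(\frac{\varepsilon}{\lambda+\varepsilon}\Big).
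$$

Both order estimates follow, since $\operatorname{odds}$ is bi-Lipschitz on $[0,\alpha]$.

For the last statement, divide $(1-\varepsilon)I(\gamma_\varepsilon)=\varepsilon T(\gamma_\varepsilon)$ by $2\lambda f(\tau)/C$, and note that $\varepsilon\to0$. By (7), every limit point of $a$ solves the stated equation. Its root $\sigma$ is unique, because one side increases from zero and the other decreases to zero. Hence $W_\varepsilon=T(\gamma_\varepsilon)/(1-\varepsilon)\to\operatorname{odds}(\sigma)$, and the factor in Theorem 1(c) tends to one. ∎

## C Collapse, multiple limits and coordination

**Proof of Theorem 2.** (a) Put $c=\varepsilon C(1-\beta)\beta^{K-1}$, so that the hypothesis reads $(1-\beta)c>2Mb$. Institutions $2,\dots,K$ each have capacity $c$. Since

$$
(K-1)\beta^{K-1}\le\sum_{i=1}^{K-1}\beta^i<\frac{1}{1-\beta},
$$

their total capacity is less than $\varepsilon C$. Institution $1$ has the remaining capacity.

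For $k\ge2$, let a fraction

$$
p_k=\frac{\alpha c}{C\beta^{k-1}}=\alpha\varepsilon(1-\beta)\beta^{K-k}
$$

of the minority be *followers* of $k$. They use the ranking $1\succ\dots\succ K$ with $k$ moved to the top. All other applicants use $1\succ\dots\succ K$. We have $\sum_kp_k<\varepsilon$, as required.

Suppose that some $b$-corrective cutoffs give $\pi\ge s$ at a state $s>\beta^{K-1}$. By (3), $u_*\le\tau\le v_*$. Choose $j$ with $u_j=u_*$. Its bonus is nonnegative, so $a_j\le\alpha$.

If $j\ge2$, every follower of $j$ with score at least $\tau$ enrolls there. Thus $sp_jC\le\alpha c$, which says that

$$
s\le\beta^{j-1}. \tag{8}
$$

This also holds trivially when $j=1$. Since $s>\beta^{K-1}$, it follows that $j<K$.

We show that institution $i=j+1$ cannot fill its seats. Everyone except the followers of $i$ prefers $j$ to $i$. Since $u_j\le u_i$, the only minority applicants who enroll at $i$ are its followers. Moreover, $u_i\ge v_i-b\ge\tau-b$. By (8), the minority enrollment at $i$ is at most

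$$
sp_i\bar F(\tau-b)\ \le\ \beta^{j-1}\,\frac{\alpha c}{C\beta^{j}}\,(C+Mb)\ \le\ \beta c+Mb .
$$

A majority applicant who enrolls at $i$ has a score in $[v_i,v_j)$. We have $v_i\ge\tau$ and $v_j\le u_j+b\le\tau+b$, so these applicants have mass at most $Mb$. Total enrollment at $i$ is therefore at most $\beta c+2Mb<c$. This contradicts (1).

(b) Take $b=2\lambda\alpha$. The hypothesis of (a) becomes $\beta^{K-2}>\delta$. Let $K$ be the largest integer that satisfies it. Then $2\le K<2+2\log\delta/\log\alpha$ and $\beta^{K-1}\le\delta$. By (a), the market has no MFG fixed point above $\delta$. Lemma 1 completes the proof. ∎

**Proof of Proposition 2.** Write $c=C/K$ and $Q=\bar F^{-1}$. Let $s=(j-1+x)/K$ with $x\in[\xi,1-\xi]$, and define

$$
U(a)=Q\Big(\frac{c(j-1+a)}{s}\Big),\qquad V(a)=Q\Big(\frac{c(K-j+1-a)}{1-s}\Big).
$$

On the interval where both arguments lie in $(0,1)$, the function $U-V$ is continuous and strictly decreasing from $+\infty$ to $-\infty$. It vanishes at $a=x$, where both arguments equal $C$. The equation $U(a)-V(a)=2\lambda(a-\alpha)$ therefore has a unique root $a$. This root equals $\alpha$ if $x=\alpha$, and otherwise lies strictly between $x$ and $\alpha$. In particular, $a\in[\xi,1-\xi]$.

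Set $a_j=a$, $u_j=U(a)$ and $v_j=V(a)$. For the other institutions, set

$$
\begin{aligned}
&a_i=1, && u_i=Q(ci/s), && v_i=u_i-2\lambda(1-\alpha) &&\text{if } i<j,\\
&a_i=0, && v_i=Q\big(c(K-i+1)/(1-s)\big), && u_i=v_i-2\lambda\alpha &&\text{if } i>j.
\end{aligned}
$$

Equation (2) holds by construction.

For $i<j$, we have $\bar F(u_j)-\bar F(u_i)\ge c\xi=2\lambda M$, so $u_i-u_j\ge2\lambda$. It follows that

$$
v_i-v_j=u_i-u_j-2\lambda(1-a)\ge0 .
$$

The majority prefers $j$ to $i$, so none of its members enrolls at $i$. Symmetrically, no minority applicant enrolls at any $i>j$. Each group thus fills its own institutions in score order and then shares institution $j$, which gives (1).

Consequently $\pi(s)=(j-1+a)/K$. The state $(j-1+\alpha)/K$ is a fixed point, and the drift points strictly toward it everywhere else in the stated interval. Lemma 1 gives convergence. ∎

**Proof of Proposition 3.** Suppose that clearing cutoffs satisfy (5). All bonuses are equal, so $v_*-u_*=2\lambda(\alpha-\pi)$. Thus $(u_*,v_*,\pi)$ solves (1) and (2) for a single institution of capacity $C$. By uniqueness, the pool follows the dynamics of that one-institution market. Proposition 1 gives $\theta_t\to\alpha$.

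For existence, let $g$ be the bonus in the one-institution outcome, and add $g$ to every minority score. Lower a threshold on these adjusted scores continuously from $+\infty$. When the threshold reaches an applicant, she takes her favorite institution that still has room. Let $v_k$ be the threshold at which institution $k$ fills, and put $u_k=v_k-g$.

These cutoffs clear the market and admit the mass $C$ of applicants with the highest adjusted scores. This is also the set admitted by the single institution. Hence $g=2\lambda(\alpha-\pi)$, which is (5). ∎
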